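\documentclass{article}

\usepackage{amsmath,amssymb}

\newcommand{\id}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}

\title{The Zeros of the Secret Key Capacity\\ of the Gaussian MIMO Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Gaussian MIMO wiretap channel with known, fixed channel matrices $H_M,H_E$ and a known correlation $A$ between the two receiver noises. The secrecy capacity ignores $A$, but the secret key capacity with unlimited two-way public discussion does not. We prove that, for any numbers of antennas and any positive power, the key capacity is zero if and only if $H_M=AQH_E$ for a Hermitian matrix $\zero\preceq Q\preceq\id$. This follows from a theorem on sources: jointly Gaussian vectors yield a positive key rate whenever their intrinsic information is positive. Thus bound information, recently shown to exist on finite alphabets, does not exist for Gaussian sources.
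\end{abstract}

\section{Introduction}

Two wireless receivers exposed to the same interference see correlated noises. In the wiretap model of Wyner \cite{Wyner} this is irrelevant, since only the two marginal channels matter. Oggier and Hassibi \cite{OH} exploit this freedom to compute the secrecy capacity of the MIMO wiretap channel: they treat the noise correlation $A$ as a parameter of an upper bound, and minimize over it. Against a stronger eavesdropper, they exhibit one matrix $A$ which brings the bound down to zero.

Once the legitimate users may also talk in public, $A$ acquires an operational meaning. With independent noises they can agree on a key however strong the eavesdropper is, while with the matrix of \cite{OH} they cannot. We ask for the set of \emph{all} noise correlations that make secrecy impossible.

\subsection{Information theoretic key agreement}

We use the two models of Maurer \cite{Maurer} and Ahlswede and Csisz\'ar \cite{AC}. In the \emph{source model}, Alice, Bob and Eve observe $N$ independent copies of $X$, $Y$ and $Z$ respectively. In the \emph{channel model}, Alice chooses the $N$ inputs $X$ of a memoryless channel with outputs $Y$ and $Z$. Alice and Bob have independent private randomness. At any time they may exchange authenticated public messages, whose record is denoted by $F$. At the end, Alice computes a key $K$ and Bob an estimate $\hat K$.

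\begin{definition}
A key rate $R$ is \emph{achievable} if, for every $\epsilon>0$ and all large $N$, some protocol with $\lceil 2^{NR}\rceil$ key values satisfies
\[
\Pr(K\neq\hat K)\leq\epsilon,\qquad \frac1N H(K|Z^N,F)\geq R-\epsilon .
\]
The \emph{secret key capacity} is the supremum of the achievable rates. We write it $S(X;Y\|Z)$ for a source and $C_K$ for a channel.
\end{definition}

\begin{definition}
The \emph{intrinsic information} $I(X;Y{\downarrow}Z)$ is the infimum of $I(X;Y|Z')$ over all channels from $Z$ to $Z'$. A source has \emph{bound information} if $S(X;Y\|Z)=0<I(X;Y{\downarrow}Z)$.
\end{definition}

We will use the following standard facts.
\begin{itemize}
\item[(F1)] $S$ does not increase when Alice or Bob process their observations locally, or when Eve observes more. It is unchanged when $Z$ is replaced by a sufficient statistic for $(X,Y)$, and it doubles when samples are grouped in pairs.
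\item[(F2)] Let Alice and Bob publicly accept each sample with probabilities $\varphi(X)$ and $\psi(Y)$, where $\EE[\varphi(X)\psi(Y)]>0$. If the source conditioned on both accepting has $S>0$, so has the original source (compare \cite[Theorem 3]{GGK}).
\item[(F3)] If $X$ and $Y$ take finitely many values, then $S(X;Y\|Z)\geq H(X|Z)-H(X|Y)$ \cite{Maurer,AC}. The alphabet of $Z$ may be arbitrary, since the proof by Slepian--Wolf coding and privacy amplification \cite{BBCM} only needs the law of large numbers for $\log \Pr(X|Z)$.
\item[(F4)] $S(X;Y\|Z)\leq I(X;Y{\downarrow}Z)$ \cite{AC,MW}.
\end{itemize}

\subsection{Previous work}

Without public discussion, the secrecy capacity of the MIMO wiretap channel was found by Oggier and Hassibi \cite{OH}, Khisti and Wornell \cite{KW}, and Liu and Shamai \cite{LS}. It is zero exactly when $H_M^*H_M\preceq H_E^*H_E$. With public discussion and \emph{independent} noises, the key capacity is $\max I(X;Y|Z)$ \cite{AC,WBS}. For vector Gaussian sources, Watanabe and Oohama \cite{WO} determined the key capacity under \emph{one-way} discussion.

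For two-way discussion, even the positivity of $S$ is poorly understood. Maurer \cite{Maurer} introduced advantage distillation by repetition. Maurer and Wolf \cite{MW} gave families of sources for which it succeeds whenever the intrinsic information is positive. Gohari and Anantharam \cite{GA} gave a lower bound with one auxiliary variable per round. Gohari, G\"unl\"u and Kramer \cite{GGK} characterized $S>0$ on finite alphabets by an inequality on Chernoff information, involving blocks of unbounded length. Its single-letter case is a test on pairs of symbols, which they showed to be tight for erasure sources with a binary $X$ or $Y$.

Gisin and Wolf \cite{GW} conjectured that bound information exists, and Pauwels, Gisin and Renner \cite{PGR} recently proved it with two bits and a trit. They also showed, by applying the criterion of \cite{GGK} to blocks, that the ternary family proposed in \cite{GW} has none. On the quantum side, bound entanglement does occur among Gaussian states, as shown by Werner and Wolf \cite{WW}. Key distillation from Gaussian states with nonpositive partial transpose was studied by Navascu\'es et al.\ \cite{Nav}.

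Here we decide the positivity of the two-way key capacity for all jointly Gaussian sources and all Gaussian MIMO wiretap channels. We know of no earlier criterion covering these classes. The test on pairs of symbols, and the bound of \cite{GA} with Gaussian auxiliary variables, leave a gap already for one complex antenna per terminal (see the end of Section \ref{sec:ach}). The last stage of our protocol is the advantage distillation of \cite{Maurer,MW,GGK}. The new ingredient is an analytic continuation argument, which shows that some nonlinear preprocessing makes this stage succeed.

\subsection{The MIMO wiretap channel with correlated noises}

We keep the notation of \cite{OH}. Alice, Bob and Eve have $n$, $n_M$ and $n_E$ antennas, and
\[
Y=H_MX+V_M,\qquad Z=H_EX+V_E .
\]
The hypotheses are these.
\begin{itemize}
\item The expected input power per channel use is at most $P$, where $P>0$.
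\item The pair $(V_M,V_E)$ is jointly circularly symmetric complex Gaussian and independent of $X$. Each noise has identity covariance, and $\EE[V_MV_E^*]=A$, where $AA^*\preceq\id$.
\item The matrices $H_M,H_E,A$ are fixed and known to all. Their ranks are arbitrary.
\end{itemize}

\begin{theor}\label{th:channel}
The secret key capacity $C_K$ is zero if and only if
\begin{equation}\label{eq:main}
H_M=AQH_E\quad\mbox{for some Hermitian $Q$ with }\zero\preceq Q\preceq\id .
\end{equation}
\end{theor}

This is a semidefinite feasibility problem, in which $P$ plays no role. It has the following consequences against a stronger eavesdropper.

\begin{cor}\label{cor:antennas}
Assume that $H_M\neq\zero$ and $H_M^*H_M\prec H_E^*H_E$.
\begin{enumerate}
\item If $n=n_M=n_E=1$, then $C_K=0$ if and only if $AH_E/H_M$ is real and at least $1$.
\item If $n_E<n+n_M$, then $C_K>0$ for Lebesgue almost every complex matrix $A$ with $AA^*\preceq\id$.
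\item If $n_E\geq n+n_M$, then $C_K=0$ on a nonempty open set of matrices $A$.
\end{enumerate}
\end{cor}

Thus Eve needs as many antennas as Alice and Bob together in order to prevent key agreement robustly, however large her gain is.

Section \ref{sec:conv} proves the converse, namely that (\ref{eq:main}) rules out any key, and describes the matrices $A$ which satisfy it. The main work is the achievability, in Section \ref{sec:ach}.

\section{On the Converse}\label{sec:conv}

Condition (\ref{eq:main}) lets Eve degrade her observation so that it separates Alice from Bob. The rest of the argument is the classical one of \cite{Maurer,AC}.

\begin{prop}\label{prop:conv}
If (\ref{eq:main}) holds, then $C_K=0$.
\end{prop}
\begin{proof}
Let $Z'=Q^{1/2}Z+V_0$, where $V_0\sim\CN(\zero,\id-Q)$ is independent of everything else. The noise $V'=Q^{1/2}V_E+V_0$ in $Z'$ has identity covariance, and $\EE[V_MV'^*]=AQ^{1/2}$. Hence $V''=V_M-AQ^{1/2}V'$ is independent of $(X,V')$, and (\ref{eq:main}) gives
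\[
Z'=Q^{1/2}H_EX+V',\qquad Y=AQ^{1/2}Z'+V''.
\]
For any protocol, the law of $(K,\hat K,F,Z'^N)$ can therefore be produced without the channel: Alice draws $V'$ and publishes $Z'$, and Bob draws $V''$. Independent private variables remain independent given the transcript of a public discussion. So $K$ and $\hat K$ are independent given $(Z'^N,F)$, and by data processing and Fano's inequality
\[
H(K|Z^N,F)\leq H(K|Z'^N,F)\leq H(K|\hat K)\leq 1+\epsilon\log_2\lceil2^{NR}\rceil .
\]
No rate $R>0$ is achievable.
\end{proof}

Let $\Ac$ be the compact set of matrices $A$ with $AA^*\preceq\id$ which satisfy (\ref{eq:main}). When $H_M^*H_M\prec H_E^*H_E$, it contains the correlation chosen in \cite{OH},
\[
A_0=H_M(H_E^*H_E)^{-1}H_E^*,
\]
for which $A_0A_0^*\prec\id$ and $Q=\id$. Corollary \ref{cor:antennas} follows from Theorem \ref{th:channel} and the next result.

\begin{prop}
Assume that $H_M\neq\zero$ and $H_M^*H_M\prec H_E^*H_E$.
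\begin{enumerate}
\item If $n_E=n$ and $B=H_MH_E^{-1}$, then (\ref{eq:main}) holds if and only if $AB^*$ is Hermitian and $AB^*\succeq BB^*$.
\item If $n_E<n+n_M$, then $\Ac$ has measure zero.
\item If $n_E\geq n+n_M$, then $\Ac$ has nonempty interior.
\end{enumerate}
\end{prop}
\begin{proof}
1. If $B=AQ$, then $AB^*=AQA^*\succeq AQ^2A^*=BB^*$. Conversely, let $M=AB^*\succeq BB^*$ and put $Q=B^*M^\dagger B$, where $\dagger$ denotes the pseudoinverse. Then $\zero\preceq Q\preceq\id$. The range of $M$ contains that of $B$, so $AQ=MM^\dagger B=B$.

2. After a unitary change of Eve's coordinates, $H_E=\binom{G}{\zero}$ with $G$ invertible. Write $A=(A_1,A_2)$ accordingly. Since $A_2$ has $n_E-n<n_M$ columns, for almost every $A_2$ its range does not contain that of $H_M$. Fix such an $A_2$, and a vector $w$ with $A_2^*w=\zero$ and $H_M^*w\neq\zero$. The vector $u=G^{-1}A_1^*w$ satisfies $H_Eu=A^*w$. If (\ref{eq:main}) holds, then
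\[
w^*H_MG^{-1}A_1^*w=w^*AQH_Eu=w^*AQA^*w
\]
is real. The left side is a nonzero conjugate-linear function of $A_1$, so it is real only on a real hyperplane. Fubini's theorem gives the claim.

3. Let $T$ be an $n_E\times n_M$ matrix with $T^*T=\id$ and $T^*H_E=\zero$. Put $\tilde A=\theta^{-1}A_0+\epsilon T^*$, with $\theta<1$ close to $1$ and $\epsilon>0$ small, so that $\tilde A\tilde A^*\prec\id$. Then $\theta\tilde AH_E=H_M$. Since $T^*\tilde A^*=\epsilon\id$, the matrix $L=(\tilde A^*,H_E)$ has full column rank, and $Q\mapsto L^*QL$ maps onto the Hermitian matrices of size $n_M+n$. In particular its off-diagonal block $\tilde AQH_E$ takes every value. For $A$ near $\tilde A$, the real-linear map $Q\mapsto AQH_E$ on Hermitian matrices thus has a right inverse $\mathcal{R}_A$ which is continuous in $A$. The matrix $Q=\theta\id+\mathcal{R}_A(H_M-\theta AH_E)$ is close to $\theta\id$, and solves (\ref{eq:main}).
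\end{proof}

\section{Proof of the Achievability}\label{sec:ach}

By sending Gaussian inputs, Alice turns the channel into a Gaussian source. We therefore prove a result on sources. Write
\[
\Sigma=\Cov\left(\tbinom{X}{Y}\right),\qquad
\Sigma_0=\Cov\left(\tbinom{X}{Y}\,\middle|\,Z\right),\qquad
\Gamma_\omega=\begin{pmatrix}\id&\zero\\ \zero&\omega\id\end{pmatrix},
\]
where the two blocks correspond to $X$ and $Y$.

\begin{theor}\label{th:source}
Let $X,Y,Z$ be centered jointly Gaussian vectors of any finite dimensions, either real or jointly circularly symmetric complex. The following are equivalent.
\begin{enumerate}
\item[(a)] $S(X;Y\|Z)=0$.
\item[(b)] $\Sigma_0\preceq\Gamma_\omega\Sigma\Gamma_\omega^*$ for every complex $\omega$ with $|\omega|=1$.
\item[(c)] $\Sigma_0\preceq D\preceq\Sigma$ for some block diagonal matrix $D$.
\item[(d)] $X$ and $Y$ are independent given $Z'=LZ+V_0$, for some matrix $L$ and some Gaussian noise $V_0$ independent of $(X,Y,Z)$.
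\item[(e)] $I(X;Y{\downarrow}Z)=0$.
\end{enumerate}
\end{theor}

Condition (c) is a classical counterpart of the separability criterion of \cite{WW}, and the case $\omega=-1$ of (b) plays the part of the partial transpose test.

The hard implication is from (a) to (b). We argue by contradiction, in three steps.

In subsection \ref{sec:step1}, we reduce a source violating (b) to one with complex scalar $X$ and $Y$, governed by two numbers $h,\rho\in(0,1)$ with $h+\rho>1$. If it has no key, it obeys a family of inequalities. They are indexed by the decay rate $m$ of an acceptance probability, and by the variances $t$ of some Gaussian test functions. They have an operational meaning for large $m$ and small $t>0$.

In subsection \ref{sec:step2}, we show that the inequalities persist for negative $t$ and for $m$ close to $\rho$, where they no longer describe any probability distribution. To get there we move $t$ and $m$ alternately.

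In subsection \ref{sec:step3}, we find that the inequalities are false in this range, and we deduce both theorems.

\subsection{Reduction to scalars and a necessary inequality}\label{sec:step1}

\begin{prop}\label{prop:normal}
Suppose that some Gaussian source satisfies (a) but not (b). Then there is a source with $X,Y\in\CC$, $Z\in\CC^2$ and $S(X;Y\|Z)=0$, whose law is proportional to
\begin{equation}\label{eq:law}
e^{-s_1|x|^2-s_2|y|^2}\,e^{2\re(\bar xz_1+\bar yz_2-d\bar xy)}\,dx\,dy\,\gamma(dz).
\end{equation}
Here $\gamma=\CN(\zero,J)$ with $J=\left(\begin{smallmatrix}1&c\\ \bar c&1\end{smallmatrix}\right)$ and $|c|<1$. The number $h=c-d$ is real and, with $\rho=|d|$,
\begin{equation}\label{eq:hrho}
0<h<1,\qquad 0<\rho<1,\qquad h+\rho>1 .
\end{equation}
\end{prop}
\begin{proof}
Every operation below preserves $S=0$, by (F1).

If the source is real, combine two independent samples into $(X_1+iX_2)/\sqrt2$, and likewise for $Y$ and $Z$. The result is circularly symmetric, with the same $\Sigma$ and $\Sigma_0$.

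Let the inequality in (b) fail at $\omega$ on the vector $\binom uv$. Replace $X$ and $Y$ by the scalars $u^*X$ and $v^*Y$, and add independent $\CN(0,1)$ noises to them. The noises add $\id$ to both covariance matrices. So (b) still fails at $\omega$, and now $\Sigma\succeq\Sigma_0\succ\zero$. Taking inverses,
\begin{equation}\label{eq:viol}
\Sigma_0^{-1}-\Gamma_\omega\Sigma^{-1}\Gamma_\omega^*\not\succeq\zero .
\end{equation}

Put $W=\binom XY$ and $J=\Sigma_0^{-1}-\Sigma^{-1}\succeq\zero$. The statistic $\EE[W|Z]$ is sufficient, and its joint law with $W$ is determined by $\Sigma$ and $\Sigma_0$. Hence $S$ depends only on these two matrices, and we may always take $Z=JW+V$, with $V\sim\CN(\zero,J)$ independent of $W$.

Giving Eve further independent noisy observations of $X$ and $Y$ adds an arbitrary positive diagonal matrix $\Lambda$ to $J$ and to $\Sigma_0^{-1}$. A small $\Lambda$ makes $J\succ\zero$ and preserves (\ref{eq:viol}). Next, multiply $X$ and $Y$ by nonzero complex constants, so that $J$ has unit diagonal and $(\Sigma^{-1})_{12}=-h$ with $h\geq0$. Put $d=(\Sigma_0^{-1})_{12}$ and $c=J_{12}=d+h$.

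The matrix in (\ref{eq:viol}) has unit diagonal and off-diagonal entry $d+\bar\omega h$. Therefore $h+\rho>1$. Since $|c|<1$, neither $h$ nor $\rho$ is zero. Adding $\Lambda=s\id$ and rescaling divides $h,d,c$ by $1+s$. The choice $\max(1,h,\rho)<1+s<h+\rho$ gives (\ref{eq:hrho}).

Finally, the density of $(W,Z)$ is proportional to
\[
e^{-w^*\Sigma^{-1}w-(z-Jw)^*J^{-1}(z-Jw)}=e^{-w^*\Sigma_0^{-1}w+2\re w^*z}\,e^{-z^*J^{-1}z},
\]
which is (\ref{eq:law}), with $s_1,s_2$ the diagonal entries of $\Sigma_0^{-1}$.
\end{proof}

Until the contradiction is reached, we fix a source as in Proposition \ref{prop:normal}. For real functions $f,g$ on $\CC$ which are \emph{radial}, that is, depend only on the modulus, define
\[
[f,g](z)=\frac1{\pi^2}\iint f(x)g(y)\,e^{2\re(\bar xz_1+\bar yz_2-d\bar xy)}\,dx\,dy .
\]

\begin{prop}\label{prop:ineq}
Let $f>0$ and $\alpha$ be radial. Assume that $f(x)e^{\max(s_1,s_2)|x|^2}$ and $\alpha/f$ are bounded. Then
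\begin{equation}\label{eq:ineq}
\int[\alpha,\alpha]\,d\gamma\leq\int\frac{[\alpha,f]^2}{[f,f]}\,d\gamma .
\end{equation}
\end{prop}
\begin{proof}
Let Alice and Bob accept a sample with probabilities proportional to $f(x)e^{s_1|x|^2}$ and $f(y)e^{s_2|y|^2}$. By (F2), the accepted source has $S=0$. In that source, $Z$ has law $\kappa^{-1}[f,f]\,\gamma$ for a constant $\kappa$. For $a=\alpha(X)/f(X)$ and $b=\alpha(Y)/f(Y)$ we have
\[
\kappa\,\EE[ab]=\int[\alpha,\alpha]\,d\gamma,\qquad
\EE[a|Z]=\frac{[\alpha,f]}{[f,f]},\qquad \EE[b|Z]=\frac{[f,\alpha]}{[f,f]} .
\]
The map $\sigma(z_1,z_2)=(\bar z_2,\bar z_1)$ preserves $\gamma$. The substitution $(x,y)\mapsto(\bar y,\bar x)$ shows that $[f,g]\circ\sigma=[g,f]$ for radial functions. So the two conditional expectations have the same $L^2$ norm. Proposition \ref{prop:ad} (see Appendix) now gives
\[
4\,\EE[ab]\leq\EE\big[\EE[a+b|Z]^2\big]\leq4\,\EE\big[\EE[a|Z]^2\big],
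\]
which is (\ref{eq:ineq}).
\end{proof}

We will apply (\ref{eq:ineq}) to Gaussian functions. Put $G_m(x)=e^{-m|x|^2}$. For $\ell,m>0$ with $\ell m>\rho^2$, integrating over $y$ and then over $x$ gives
\begin{equation}\label{eq:gauss}
[G_\ell,G_m](z)=\frac1{\ell m-\rho^2}\exp\left(\frac{|z_2|^2}{m}+\frac{m}{\ell m-\rho^2}\Big|z_1-\frac dm z_2\Big|^2\right).
\end{equation}
The test functions are $\alpha_t=t^{-1}G_{1+1/t}$, for $0<t<1$. Since $\int e^{2\re w^*z}\gamma(dz)=e^{w^*Jw}$ and $c-d=h$,
\begin{equation}\label{eq:szego}
\int[\alpha_t,\alpha_{t'}]\,d\gamma
=\iint e^{-\frac{|x|^2}{t}-\frac{|y|^2}{t'}+2h\re\bar xy}\,\frac{dx\,dy}{\pi^2tt'}
=\frac1{1-h^2tt'} .
\end{equation}
For $m>\rho$, formula (\ref{eq:gauss}) shows that $[\alpha_t,G_m]$ equals
\begin{equation}\label{eq:U}
U(t,m)=\frac1\Delta\exp\left(\frac{tm|z_1|^2+(1+t)|z_2|^2-2t\re(d\bar z_1z_2)}{\Delta}\right),
\end{equation}
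where $\Delta=m+t(m-\rho^2)$. We take (\ref{eq:U}) as the \emph{definition} of the function $U(t,m)$ of $z$, for all complex $t,m$ with $\Delta\neq0$.

\subsection{Continuation over $t$ and over $m$}\label{sec:step2}

Let $\Pc$ be the set of polynomials $q$ with nonnegative coefficients and $q(0)=1$. For $q\in\Pc$ and real $m>\rho$, put
\[
f_{m,q}(x)=q(|x|^2)G_m(x),\qquad p_{m,q}=[f_{m,q},f_{m,q}],\qquad
\|\phi\|_{m,q}^2=\int\frac{|\phi|^2}{p_{m,q}}\,d\gamma .
\]
The function $p_{m,q}$ is positive and finite because $m>\rho$. It need not be integrable. We denote by $\Hc_m$ the Hilbert space with norm $\|\cdot\|_{m,1}$. The kernel defining $[\cdot,\cdot]$ is positive, so
\begin{equation}\label{eq:mono}
\|\phi\|_{m,q}\leq\|\phi\|_{m_1,1}\qquad\mbox{for }\rho<m\leq m_1,\ q\in\Pc .
\end{equation}
We also put $U_q(t,m)=q(-\partial/\partial m)\,U(t,m)$. For $0<t<1$, differentiation under the integral gives $U_q(t,m)=[\alpha_t,f_{m,q}]$.

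We first find out when $U(t,m)$ has finite norm. For real $t$ with $\Delta>0$, the measure $U(t,m)^2p_{m,1}^{-1}\gamma$ has density proportional to $e^{-\Phi_{t,m}(z)}$, where
\[
\Phi_{t,m}(z)=z^*J^{-1}z-\frac{|z_2|^2}m+\left(\frac m{m^2-\rho^2}-\frac{2tm}{\Delta}\right)\Big|z_1-\frac dm z_2\Big|^2 .
\]
Let $I_m$ be the set of real $t$ for which $\Delta>0$ and the Hermitian form $\Phi_{t,m}$ is positive definite. The next lemma, which rests on $h+\rho>1$, shows that $I_m$ never becomes empty as $m$ decreases.

\begin{lemma}\label{lem:interval}
For every $m>\rho$, the set $I_m$ is a nonempty open interval with left endpoint
\[
t_m=-\frac{m}{m-\rho^2}.
\]
If $m\geq2$, then $0\in I_m$.
\end{lemma}
\begin{proof}
As $m>\rho>\rho^2$, the condition $\Delta>0$ means $t>t_m$. On this half-line, $-t/\Delta$ has derivative $-m/\Delta^2<0$, and it tends to $+\infty$ as $t\downarrow t_m$. So the first claim holds provided $z^*J^{-1}z-|z_2|^2/m$ is positive on the line $z_1=(d/m)z_2$, away from the origin. We evaluate it at $z=(d,m)$. Using $h^2=|c|^2+\rho^2-2\re(c\bar d)$, we get
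\[
\frac{\rho^2+m^2-2m\re(c\bar d)}{1-|c|^2}-m
=\frac{(m-\rho)^2+m\left(h^2-(1-\rho)^2\right)}{1-|c|^2},
\]
which is positive by (\ref{eq:hrho}). The second claim follows from $J^{-1}\succ\frac12\id$.
\end{proof}

\begin{lemma}\label{lem:hol}
Let $m_0>\rho$ and $t_0\in I_{m_0}$. There is $\eta\in(0,m_0-\rho)$ such that $U$ is a holomorphic map from the polydisc
\[
\{(t,m)\in\CC^2:\ |t-t_0|<\eta,\ |m-m_0|<\eta\}
\]
into $\Hc_{m_0+\eta}$, and $t\in I_m$ at every real point of the polydisc. The derivatives of this map are the pointwise derivatives of (\ref{eq:U}). In particular, every $U_q$ is holomorphic on the same polydisc, with values in the same space.
\end{lemma}
\begin{proof}
The measure $|U(t,m)|^2p_{m_0+\eta,1}^{-1}\gamma$ has density $Ce^{-\Psi(z)}$, where the constant $C$ and the Hermitian form $\Psi$ depend continuously on $(t,m,\eta)$. At $(t_0,m_0,0)$ we have $\Psi=\Phi_{t_0,m_0}$, which is positive definite. For small $\eta$, the density is therefore bounded by a fixed multiple of $e^{-\Phi_{t_0,m_0}/2}$, uniformly on the polydisc.

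Thus all the functions $|U(t,m)|$ are dominated by one element of $\Hc_{m_0+\eta}$. For each $z$, formula (\ref{eq:U}) is holomorphic in $(t,m)$. By Cauchy's estimates and the domination, its Taylor series converges in $\Hc_{m_0+\eta}$, uniformly on every smaller polydisc. This gives the holomorphy and identifies the derivatives. The claim on real points follows from the continuity of $\Delta$ and $\Phi_{t,m}$.
\end{proof}

\begin{definition}
A number $m>\rho$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\Big|\sum_i\lambda_i(h\tau_i)^k\Big|\leq\Big\|\sum_i\lambda_iU_q(\tau_i,m)\Big\|_{m,q}
\end{equation}
for all $q\in\Pc$, all integers $k\geq0$, and all finite families of real numbers $\lambda_i$ and points $\tau_i\in I_m$.
\end{definition}

\begin{lemma}\label{lem:spread}
Let $m>\rho$, and let $I\subset I_m$ be a nonempty open interval. If (\ref{eq:adm}) holds whenever all the $\tau_i$ lie in $I$, then $m$ is admissible.
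\end{lemma}
\begin{proof}
Fix $q$ and $k$. By hypothesis, the rule $U_q(t,m)\mapsto(ht)^k$, $t\in I$, defines a linear functional of norm at most $1$ on the real span of these functions. Extend it to a functional $\mathcal L$ of norm at most $1$ on the real Hilbert space with norm $\|\cdot\|_{m,q}$. By Lemma \ref{lem:hol} and (\ref{eq:mono}), the function $t\mapsto\mathcal L(U_q(t,m))$ is real analytic on the interval $I_m$. It equals $(ht)^k$ on $I$, hence on all of $I_m$. Applying $\mathcal L$ to a linear combination gives (\ref{eq:adm}).
\end{proof}

\begin{prop}\label{prop:adm}
There are admissible numbers arbitrarily close to $\rho$.
\end{prop}
\begin{proof}
We first show that every $m>\max(2,s_1,s_2)$ is admissible. By Lemma \ref{lem:interval}, the interval $I=I_m\cap(0,1/m)$ is nonempty. For $\tau_i\in I$, the functions $f=f_{m,q}$ and $\alpha=\sum_i\lambda_i\alpha_{\tau_i}$ satisfy the hypotheses of Proposition \ref{prop:ineq}. Expanding (\ref{eq:szego}) as a geometric series, we can write (\ref{eq:ineq}) as
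\[
\sum_{k\geq0}\Big(\sum_i\lambda_i(h\tau_i)^k\Big)^2\leq\Big\|\sum_i\lambda_iU_q(\tau_i,m)\Big\|_{m,q}^2 .
\]
So $m$ is admissible, by Lemma \ref{lem:spread}.

Now let $m_0$ be the infimum of the admissible numbers, and suppose that $m_0>\rho$. By Lemma \ref{lem:interval} we can choose $t_0\in I_{m_0}$. Take $\eta$ from Lemma \ref{lem:hol}, choose an admissible $m\in[m_0,m_0+\eta/3)$, and set
\[
m'=m_0-\eta/3,\qquad\delta=m-m'<2\eta/3,\qquad I=(t_0-\eta,t_0+\eta).
\]
Then $m'>\rho$ and $I\subset I_m\cap I_{m'}$. We show that $m'$ is admissible, which contradicts the choice of $m_0$.

Given $q\in\Pc$, consider the polynomials
\[
q_r(s)=q(s)\sum_{j=0}^r\frac{(\delta s)^j}{j!}\ \in\Pc .
\]
As $r\to\infty$, the function $f_{m,q_r}$ increases to $f_{m',q}$. By monotone convergence,
\begin{equation}\label{eq:lim1}
p_{m,q_r}\uparrow p_{m',q}\quad\mbox{pointwise}.
\end{equation}
For $t\in I$, the map $U_q(t,\cdot)$ is holomorphic into $\Hc_{m_0+\eta}$ on the disc of radius $2\eta/3$ around $m$. Its Taylor series at $m$ thus converges at $m'$:
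\begin{equation}\label{eq:lim2}
U_{q_r}(t,m)=\sum_{j=0}^r\frac{(-\delta)^j}{j!}\frac{\partial^jU_q}{\partial m^j}(t,m)\ \longrightarrow\ U_q(t,m')\quad\mbox{in }\Hc_{m_0+\eta}.
\end{equation}
For $\tau_i\in I$, put $\phi_r=\sum_i\lambda_iU_{q_r}(\tau_i,m)$ and $\phi=\sum_i\lambda_iU_q(\tau_i,m')$. The admissibility of $m$ and (\ref{eq:mono}) give
\[
\Big|\sum_i\lambda_i(h\tau_i)^k\Big|\leq\|\phi_r\|_{m,q_r}\leq\|\phi_r-\phi\|_{m_0+\eta,1}+\|\phi\|_{m,q_r}.
\]
The first term on the right tends to $0$ by (\ref{eq:lim2}). The second tends to $\|\phi\|_{m',q}$, by (\ref{eq:lim1}) and dominated convergence with the majorant $|\phi|^2/p_{m_0+\eta,1}$. So (\ref{eq:adm}) holds at $m'$ for points of $I$, and Lemma \ref{lem:spread} shows that $m'$ is admissible.
\end{proof}

\subsection{The achievability matches the converse}\label{sec:step3}

\noindent{\bf Proof of Theorem \ref{th:source}.}
(a)$\Rightarrow$(b). Otherwise we have a source as in Proposition \ref{prop:normal}. As $m\downarrow\rho$, the left endpoint $t_m$ of $I_m$ tends to $-1/(1-\rho)$, which is less than $-1/h$ by (\ref{eq:hrho}). By Proposition \ref{prop:adm}, there are thus an admissible $m$ and a point $t\in I_m$ with $|ht|>1$. With this single point and $q=1$, inequality (\ref{eq:adm}) reads
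\[
|ht|^k\leq\|U(t,m)\|_{m,1}<\infty\qquad\mbox{for all }k\geq0,
\]
which is impossible.

(b)$\Rightarrow$(c). This is Lemma \ref{lem:sandwich} (see Appendix). For a real source, replace $D$ by its entrywise real part.

(c)$\Rightarrow$(d). Let $W=\binom XY$. The estimate $\hat W=\EE[W|Z]$ has covariance $\Sigma-\Sigma_0$. It is therefore distributed as a sum of two independent Gaussian vectors with covariances $\Sigma-D$ and $D-\Sigma_0$. Let Eve draw $Z'$ from the conditional law of the first summand, given that the sum is $\hat W$. Then $Z'$ has the form required in (d), with circularly symmetric noise in the complex case. The vectors $Z'$, $\hat W-Z'$ and $W-\hat W$ are independent. So $\Cov(W|Z')=D$, which is block diagonal.

Finally, (d)$\Rightarrow$(e) holds by definition, and (e)$\Rightarrow$(a) is (F4).
\hfill$\blacksquare$\medskip

\noindent{\bf Proof of Theorem \ref{th:channel}.}
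One direction is Proposition \ref{prop:conv}. For the other, suppose that $C_K=0$. Independent inputs $X\sim\CN(\zero,\frac Pn\id)$ produce a Gaussian source with $S=0$. Let $Z'=LZ+V_0$ be the variable constructed above for (d).

The noise $LV_E+V_0=Z'-LH_EX$ has a covariance $M\succeq LL^*$. Hence $Q=L^*M^\dagger L$ satisfies $\zero\preceq Q\preceq\id$. Estimating $V_M$ from this noise gives
\begin{align*}
\EE[Y|X,Z']&=H_MX+AL^*M^\dagger(Z'-LH_EX)\\
&=(H_M-AQH_E)X+AL^*M^\dagger Z' .
\end{align*}
By (d), this is a function of $Z'$ alone. But
\[
\Cov(X|Z')\succeq\Cov(X|Z)=\left(\tfrac nP\id+H_E^*H_E\right)^{-1}\succ\zero ,
\]
so that $H_M=AQH_E$.
\hfill$\blacksquare$\medskip

We end by locating the earlier single-letter criteria within condition (b). Consider a complex source with $\Sigma_0\succ\zero$.

The test of \cite[Corollary 1]{GGK}, read with densities, asks for two points $(x_1,y_1)$ and $(x_2,y_2)$ such that the Chernoff information between the corresponding laws of $Z$ is less than
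\[
\frac12\ln\frac{p(x_1,y_1)p(x_2,y_2)}{p(x_1,y_2)p(x_2,y_1)} .
\]
If $w$ is the difference of the two points, the two quantities are $\frac14w^*(\Sigma_0^{-1}-\Sigma^{-1})w$ and $\frac14w^*(\Gamma_{-1}\Sigma^{-1}\Gamma_{-1}-\Sigma^{-1})w$. So the test succeeds exactly when (b) fails at the one point $\omega=-1$. This suffices for real scalar $X$ and $Y$, where only $\omega=\pm1$ need to be checked.

Gaussian auxiliary variables go no further. If (b) holds at $\omega=-1$, averaging $\Gamma_{-1}\Sigma_0\Gamma_{-1}\preceq\Sigma$ with $\Sigma_0\preceq\Sigma$ gives $\diag(\Cov(X|Z),\Cov(Y|Z))\preceq\Sigma$. Taking Schur complements,
\[
\Cov(X|Z)\preceq\Cov(X|Y),\qquad \Cov(Y|Z)\preceq\Cov(Y|X).
\]
Eve then has at least as much information as the other user about any linear function of $X$, or of $Y$, in nondegenerate Gaussian noise. Publishing such a function adds the same block diagonal matrix to $\Sigma^{-1}$ and $\Sigma_0^{-1}$, so this remains true in later rounds. With these auxiliary variables, no term in the lower bound of \cite{GA} is positive.

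For the single antenna channel with $H_M\neq0$ and $|A|<1$, condition (b) at $\omega=-1$ says that
\[
\frac{|(H_E-\bar AH_M)x+\bar Ay|^2}{1-|A|^2}\geq4\re(\bar yH_Mx)\qquad\mbox{for all }x,y\in\CC,
\]
which amounts to $\re(AH_E/H_M)\geq1$. Both methods therefore fail whenever $AH_E/H_M$ lies in this half-plane. By Theorem \ref{th:channel}, a key can be generated at all such points off the real axis.

\section{Conclusion}

We determined the noise correlations for which the Gaussian MIMO wiretap channel with public discussion has zero key capacity. They are those for which Eve can make Alice and Bob conditionally independent by linear processing and added noise. The same holds for Gaussian sources, so these have no bound information. Since condition (c) of Theorem \ref{th:source} is preserved by direct sums, independent Gaussian sources which are useless separately are also useless together.

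The results concern positivity only. The proof is by contradiction and gives no explicit lower bound on the rate, and we do not determine the value of $C_K$ when it is positive.

\section*{Appendix}

The following is a second order form of the criterion of \cite{GGK}, and its proof is the advantage distillation of \cite{Maurer,MW,GGK}. We include it because $Z$ is continuous here.

\begin{prop}\label{prop:ad}
Let $(X,Y,Z)$ be any source, and let $a=a(X)$ and $b=b(Y)$ be bounded and real. If
\[
4\,\EE[ab]>\EE\big[\EE[a+b|Z]^2\big],
\]
then $S(X;Y\|Z)>0$.
\end{prop}
\begin{proof}
Take $\epsilon>0$ with $\epsilon|a|,\epsilon|b|\leq\frac12$. Alice and Bob privately draw signs with means $\epsilon a$ and $\epsilon b$. Given $Z$, the pair of signs $(i,j)\in\{\pm1\}^2$ has probability
\[
p_{ij}(Z)=\tfrac14\EE[(1+i\epsilon a)(1+j\epsilon b)\,|\,Z]\geq\tfrac1{16}.
\]
Put
\[
\beta=\EE\sqrt{p_{++}p_{--}},\qquad
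\mu=\sqrt{\EE p_{++}\,\EE p_{--}},\qquad
\theta=\sqrt{\EE p_{+-}\,\EE p_{-+}} .
\]
Then $4\theta\leq1-\epsilon^2\EE[ab]$, while
\begin{align*}
4\beta&=\EE\sqrt{(1+\epsilon^2\EE[ab|Z])^2-\epsilon^2\EE[a+b|Z]^2}\\
&=1+\epsilon^2\left(\EE[ab]-\tfrac12\EE\big[\EE[a+b|Z]^2\big]\right)+O(\epsilon^4).
\end{align*}
By the hypothesis, we can fix $\epsilon$ so that $\beta>\theta$.

Consider blocks of $2r$ samples. Each user publicly accepts a block if his or her signs consist of $r$ equal signs followed by $r$ opposite ones, and keeps the first sign. Call the kept signs $\xi$ and $\xi'$. Both users accept with probability $\pi_r=2(\mu^{2r}+\theta^{2r})$. The entropies below are conditioned on this event.

The kept signs differ with probability $2\theta^{2r}/\pi_r$. Fano's inequality gives
\[
H(\xi|\xi')\leq O(r)\,\theta^{2r}/\pi_r .
\]
Given $Z^{2r}$, the probability that both accept and $\xi=\xi'=+1$ is
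\[
u_+=\prod_{l=1}^rp_{++}(Z_l)\,p_{--}(Z_{r+l}).
\]
Define $u_-$ by exchanging $p_{++}$ and $p_{--}$. Eve's probability of error in guessing $\xi$ is at least $\EE\min(u_+,u_-)/\pi_r$, where the expectation is unconditioned. Now
\[
\min(u_+,u_-)=\sqrt{u_+u_-}\;e^{-|T|/2},\qquad T=\ln(u_+/u_-).
\]
Under the probability law with density $\beta^{-2r}\sqrt{u_+u_-}$, the $Z_l$ are independent and identically distributed. So $T$ is a sum of $r$ independent, bounded, centered terms, and the mean of $|T|$ is $O(\sqrt r)$. Jensen's inequality gives $\EE\min(u_+,u_-)\geq\beta^{2r}e^{-O(\sqrt r)}$. The conditional entropy of a bit is at least twice the smallest probability of error, so
\[
H(\xi|Z^{2r})\geq\beta^{2r}e^{-O(\sqrt r)}/\pi_r .
\]
For large $r$ this exceeds $H(\xi|\xi')$, and (F1)--(F3) give $S>0$.
\end{proof}

The last lemma is a variant of the matrix Fej\'er--Riesz theorem in degree one (compare \cite{Ando}).

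\begin{lemma}\label{lem:sandwich}
Let $\Sigma_0,\Sigma$ be Hermitian, with $\Sigma_0\preceq\Gamma_\omega\Sigma\Gamma_\omega^*$ for all $|\omega|=1$. Then some block diagonal Hermitian matrix $D$ satisfies $\Sigma_0\preceq D\preceq\Sigma$.
\end{lemma}
\begin{proof}
Replacing $\Sigma$ by $\Sigma+\epsilon\id$ and using compactness as $\epsilon\downarrow0$, we may assume that $T=(\Sigma-\Sigma_0)^{1/2}$ is invertible. Suppose that the compact convex set $\{D:\Sigma_0\preceq D\preceq\Sigma\}$ misses the subspace of block diagonal matrices. By separation, there is a Hermitian $M$ with zero diagonal blocks such that $\Tr(MD)>0$ on this set.

Split $TMT=M_+-M_-$ into positive and negative parts, and put $R_\pm=T^{-1}M_\pm T^{-1}$. Let $\Pi$ be the projection onto the range of $M_-$. The choice $D=\Sigma_0+T\Pi T$ gives
\begin{equation}\label{eq:sep}
0<\Tr(M\Sigma_0)-\Tr(M_-)=\Tr(R_+\Sigma_0)-\Tr(R_-\Sigma).
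\end{equation}

Since $R_+-R_-=M$, the positive semidefinite matrices $R_\pm$ have the same diagonal blocks. Two matrices of the same size with the same product $LL^*$ differ by a unitary factor on the right. Applying this to the block rows of the square roots of $R_\pm$, we get
\[
R_-=\binom{L_1}{L_2}\binom{L_1}{L_2}^{*},\qquad
R_+=\binom{L_1}{L_2\Omega}\binom{L_1}{L_2\Omega}^{*}
\]
with $\Omega$ unitary. Let $e_j$ be an orthonormal eigenbasis of $\Omega$, with eigenvalues $\omega_j$, and put $v_j=\binom{L_1e_j}{L_2e_j}$. Then $R_-=\sum_jv_jv_j^*$ and $R_+=\sum_j\Gamma_{\omega_j}v_jv_j^*\Gamma_{\omega_j}^*$. Therefore
\[
\Tr(R_+\Sigma_0)=\sum_jv_j^*\Gamma_{\omega_j}^*\Sigma_0\Gamma_{\omega_j}v_j\leq\sum_jv_j^*\Sigma v_j=\Tr(R_-\Sigma),
\]
contradicting (\ref{eq:sep}).
\end{proof}

\end{document}
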